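# COMPLEXITY OF THE STABILITY ANALYSIS OF THE PLANAR MULTI-SOURCE WEBER PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuong, Wen, Yao and Yen gave sufficient conditions for the inner semicontinuity of the local solution map of the multi-source Weber problem, one of which forbids facilities at demand points. We show that, without this restriction, the property is hard to recognize, already in the plane with unit weights. For rational inputs with pairwise distinct demand points and pairwise distinct facilities, deciding inner semicontinuity at a point known to be a local solution is NP-complete. It can be done in time $2^{O(\sqrt k)}$ times a polynomial, where $k$ is the number of facilities, and the order $\sqrt k$ is optimal under the Exponential Time Hypothesis. If two demand points may coincide, the question is $\Pi_2^p$-hard. The lower bounds hold even at global solutions whose attraction sets are not collinear.

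2020 *Mathematics Subject Classification.* 68Q17, 90B85, 90C26, 90C31.

*Key words and phrases.* Multi-source Weber problem, local solution map, inner semicontinuity, NP-completeness, polynomial hierarchy.

## 1. Introduction

Suppose that $m$ demand points in a Euclidean space are to be served by $k$ facilities, each point using a nearest facility. Placing the facilities so as to minimize the total weighted distance is the *multi-source Weber problem* (MWP), which goes back to Cooper [2]. Its global and local solutions have been studied in [4] and [5], respectively.

The local solution map of the MWP is *inner semicontinuous* at $(\bar a,\bar x)$ if, for all data close to $\bar a$, there is a local solution close to $\bar x$. Cuong, Wen, Yao and Yen [6, Theorem 5.1] established this property at a local solution $\bar x$ under four assumptions:

- (D) the demand points are pairwise distinct;
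- (i) the facilities are pairwise distinct;
- (ii) no facility is located at a demand point;
- (iii) no nonempty attraction set is contained in a line.

They asked whether (D) and (ii) are needed [6, Section 6]. Recently, Hai, Long, Nam and Yen [8, Theorem 5.2] proved inner semicontinuity at every strict local solution, for general Minkowski functions, and observed that strictness is not necessary [8, Example 5.3]. Long, Nam, Tai and Tammer [12] studied the stability of problems with set-valued targets. It is natural to look for a verifiable condition that is both necessary and sufficient.

In this paper, we determine how difficult such a condition must be. All the results concern the Euclidean plane, unit weights and rational inputs.

- If (ii) is dropped, while (D), (i) and (iii) are kept, then deciding inner semicontinuity at a given local solution is NP-complete. The running time $2^{O(\sqrt k)}$, up to a polynomial factor, can be achieved. Under the Exponential Time Hypothesis, $2^{o(\sqrt k)}$ cannot.
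- If (D) is dropped as well, then the question is $\Pi_2^p$-hard, even when at most two demand points occupy the same position. We do not prove a matching upper bound in this case.

In particular, (ii) is essential in [6, Theorem 5.1]. Unless $\mathrm P=\mathrm{NP}$, it cannot be replaced by a necessary and sufficient condition checkable in polynomial time.

Solving the planar problem globally is NP-hard by Megiddo and Supowit [13], and checking local optimality in nonconvex programming is hard by Murty and Kabadi [14]. Neither difficulty is present in our instances, where the given point is always a global solution. We know of no earlier complexity bounds for the inner semicontinuity of the local solution map of the MWP.

Our construction uses two known single-source phenomena. Two demand points have a segment of solutions that persists under perturbations (cf. [8, Example 5.3]), while for four collinear points the segment can collapse [6, Example 4.5]. We link such clusters by points equidistant from several facilities. By sliding along its segment, a facility of the first kind can hand over a point to a neighbor of the second kind and thereby stabilize it. Choosing the facilities that slide is a satisfiability problem. Coinciding demand points let the perturbation set some of the variables.

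The remaining sections are arranged as follows. Section 2 collects the preliminaries. The instances are built in Section 3, and the lower bounds are proved in Section 4. Section 5 gives the upper bounds and a small example. Section 6 concludes with two questions.

## 2. Preliminaries

The plane is equipped with the scalar product $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$. For a tuple of points, $\|\cdot\|_\infty$ is the largest norm of its components, and distances between tuples refer to this norm. We write $t_+=\max\{t,0\}$.

### 2.1. The multi-source Weber problem

Let $I$ and $J$ be index sets with $m$ and $k$ elements. For data $a=(a^i)_{i\in I}\in\mathbb R^{2m}$, consider the problem

$$\min\Big\{f(x,a)=\sum_{i\in I}\min_{j\in J}\|a^i-x^j\|\ \Big|\ x=(x^j)_{j\in J}\in\mathbb R^{2k}\Big\}.\tag{2.1}$$

Its global and local solution sets are denoted by $\mathbf S(a)$ and $\mathbf S_1(a)$. Demand points with different indices are counted, and perturbed, separately even if they coincide. The map $\mathbf S_1$ is inner semicontinuous at $(\bar a,\bar x)$ if and only if $\operatorname{dist}(\bar x,\mathbf S_1(a))\to0$ as $a\to\bar a$.

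For $C\subset I$, put $g_C(y,a)=\sum_{i\in C}\|y-a^i\|$. The minimizers of $g_C(\cdot,a)$ are the *Weber points* of $C$. They form a set $W_C(a)$, with $W_\emptyset(a)=\mathbb R^2$.

If $C\ne\emptyset$, then $W_C(a)$ lies in the convex hull of the points of $C$. It is a singleton unless $C$ consists of an even number of collinear points, in which case it is the segment between the two middle ones. If $W_C(\bar a)=\{\bar y\}$, then the points of $W_C(a)$ tend to $\bar y$ as $a\to\bar a$; see [6, Theorem 4.4].

Let $\mu$ be the number of $i\in C$ with $a^i=y$. The *resultant* $z$ of $C$ at $y$ is the sum of the unit vectors pointing from $y$ to the other points of $C$. Since $\partial_y g_C(y,a)$ is the closed ball with center $-z$ and radius $\mu$, one has (cf. [9])

$$y\in W_C(a)\iff\|z\|\le\mu,\tag{2.2}$$

$$g_C(y',a)\ge g_C(y,a)+(\mu-\|z\|)\|y'-y\|\quad\forall y'\in\mathbb R^2.\tag{2.3}$$

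A Weber point with $\|z\|<\mu$ is called *sharp*.

**Definition 2.1.** At $(x,a)$, facility $j$ *attracts* the demand point $a^i$ if $\|a^i-x^j\|=\min_{q\in J}\|a^i-x^q\|$. These points form the *attraction set* of $j$. An attracted point is *private* if no other facility attracts it, and *shared* otherwise. An *active cluster* of $j$ consists of all its private points and any subset of its shared points.

By continuity, a cluster that is active for $j$ at a pair sufficiently close to $(x,a)$ is also active for $j$ at $(x,a)$. The next two lemmas are standard.

**Lemma 2.2.** *One has $x\in\mathbf S_1(a)$ if and only if $x^j\in W_C(a)$ for every $j\in J$ and every active cluster $C$ of $j$. In that case, a facility not located at a demand point has no shared points.*

*Proof.* For $\sigma:I\to J$, set $f_\sigma(x,a)=\sum_jg_{\sigma^{-1}(j)}(x^j,a)$. Call $\sigma$ *active* at $(x,a)$ if it sends each demand point to a nearest facility. Near $(x,a)$, the function $f$ is the minimum of the active $f_\sigma$, and these all agree with $f$ at $(x,a)$. They are convex in $x$, so $x$ is a local solution exactly when it minimizes each of them. The sets $\sigma^{-1}(j)$ with $\sigma$ active are the active clusters of $j$. The last assertion follows from (2.2), as two resultants differing by a unit vector cannot both vanish. □

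**Lemma 2.3.** *Let $\bar y$ be a sharp Weber point of $C$ for the data $\bar a$, and let $C_0=\{i\in C\mid\bar a^i=\bar y\}$. There is $L_0\geq 1$ such that, for all $a$ near $\bar a$,*

$$\|y-\bar y\|\le L_0\max_{i\in C_0}\|a^i-\bar y\|\quad\forall y\in W_C(a).$$

*If $C_0=\{i\}$, then $W_C(a)=\{a^i\}$ for all $a$ near $\bar a$.*

*Proof.* Let $\varepsilon$ be the maximum on the right, and let $\gamma=(\mu-\|z\|)/2$ be computed at $(\bar y,\bar a)$. Obtain $a'$ from $a$ by returning the points of $C_0$ to $\bar y$. For $a$ near $\bar a$, (2.3) gives $g_C(y,a')\ge g_C(\bar y,a')+\gamma\|y-\bar y\|$. As $|g_C(\cdot,a)-g_C(\cdot,a')|\le\mu\varepsilon$, we get $\gamma\|y-\bar y\|\le2\mu\varepsilon$ for $y\in W_C(a)$. If $C_0=\{i\}$, then $a^i$ remains sharp by continuity. □

### 2.2. Grid sentences

**Definition 2.4.** A *grid sentence of size $N$* is a quantified Boolean formula $\Theta=\forall\eta\,\exists\xi\,\varphi(\eta,\xi)$, where $\eta$ and $\xi$ are tuples of variables and $\varphi$ is a conjunction of clauses, with the following properties.

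- Each clause has two or three literals, on distinct variables.
- Each variable has exactly one negative occurrence. A universal variable has one positive occurrence, and an existential variable has one or two.
- The variable–clause incidence graph is given with a drawing in the $N\times N$ grid, in which vertices are grid points and edges are internally disjoint grid paths.

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$.

**Lemma 2.5.** *Deciding the truth of grid sentences is $\Pi_2^p$-hard. For grid sentences without universal variables, it is NP-hard and, under ETH, impossible in time $2^{o(N)}$.*

*Proof.* For $\forall\exists$ sentences with at most three literals per clause and a planar incidence graph, truth is $\Pi_2^p$-hard [7, Section 3]. Without universal variables, it is NP-hard [10].

We normalize such a sentence by the usual cycle of copies, as in [7]. First replace each one-literal clause $\ell$ by $(\ell\vee\zeta)\wedge(\ell\vee\neg\zeta)$, with $\zeta$ new and existential. Next, if a variable $\zeta_0$ has $d\ge1$ occurrences, replace them, in their planar cyclic order, by new existential variables $\zeta_1,\dots,\zeta_d$. Add the clauses $\neg\zeta_r\vee\zeta_{r+1}$, with indices modulo $d+1$. Finally, negate each variable with two negative occurrences. The graph is now planar of maximum degree three, so a grid drawing can be found in polynomial time [15].

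Under ETH, satisfiability of formulas drawn in the $N\times N$ grid, with at most three literals per clause and at most three occurrences per variable, cannot be decided in time $2^{o(N)}$ [1, Theorem 20 of the arXiv version]. Repeatedly eliminating tautologies, one-literal clauses and variables occurring with only one sign merely deletes parts of the drawing. Unless this settles the instance, negating some variables gives a grid sentence. □

## 3. Construction of the data set

In this section, we associate with a grid sentence $\Theta$ of size $N$ a pair $(\bar a,\bar x)$, and we show that $\bar x$ is a global solution.

**Step 1: a labeled lattice graph.** Enlarge the drawing by the factor 100. Move each universal variable, which has degree two, 20 units along one of its paths. On each variable–clause path, take the middle part of length 10 of one enlarged grid edge, and replace it by the other three sides of a rectangle of height 10, 11 or 12. The choice of the height prescribes the length of the path modulo 3.

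Let $G$ be the resulting subgraph of $\mathbb Z^2$, with vertex set $V$ and set of unit edges $J$. Its bends, vertices of degree three and universal vertices are at distance at least 10 from one another. So are its disjoint maximal straight segments.

We choose the heights so that each path, read from the variable to the clause, can be labeled as follows, with $q\ge0$ depending on the path.

| Occurrence | Labels of the edges |
|---|---|
| positive, existential variable | $\mathsf P(\mathsf{PQP})^q$ |
| positive, universal variable | $\mathsf{DP}(\mathsf{PQP})^q$ |
| negative | $\mathsf{QP}(\mathsf{PQP})^q$ |

The letters stand for *pair*, *quadruple* and *double*. The first $\mathsf P$-edge of a path is its *head*, and the last edge is its *tail*.

**Step 2: the facilities.** Choose a unit normal $\nu_j$ to each edge $j$, subject only to three rules.

- At a bend of degree two, the normal of each of the two edges points away from the other edge.
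- A vertex of degree three is the center of a letter T. The four edges of its bar nearest to the center have normals pointing away from the stem.
- A $\mathsf D$-edge and its two neighboring edges have the same normal.

Let $\bar x^j$ be the midpoint of $j$ plus $\nu_j/2$. This is the center of a lattice square with side $j$.

**Step 3: the shared points.** Call $v\in V$ *shifted* if it is an end of a $\mathsf D$-edge, or one of the two neighbors of the center of a T on its bar. The two edges at a shifted vertex have a common normal $\nu$. Put

$$\bar a^v=v+\nu/4,\quad r_v=\sqrt5/4\quad\text{if $v$ is shifted},$$

$$\bar a^v=v,\quad r_v=\sqrt2/2\quad\text{otherwise}.$$

The edges with two shifted ends are exactly the $\mathsf D$-edges.

**Step 4: the private points.** For $j\in J$, use orthonormal coordinates with origin $\bar x^j$ and second basis vector $\nu_j$. If exactly one end of $j$ is shifted, orient the first axis towards that end and put $d_j=(-1,6)$. Otherwise, put $d_j=(0,6)$. Let $\delta=1/2000$. The *core* $K_j$ consists of the demand points $\bar x^j+\tau\delta d_j$, where $\tau$ runs through

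$$0,1\quad\text{for }\mathsf P,\qquad -1,0,1,2\quad\text{for }\mathsf Q,\qquad 0,0,1,1\quad\text{for }\mathsf D.$$

These points are within $1/128$ of $\bar x^j$. The index set $I$ is the disjoint union of $V$ and the cores.

**Lemma 3.1.** *The following assertions hold.*

(a) *The points $\bar x^j$, $j\in J$, are at distance at least 1 from one another, and so are the points $\bar a^v$, $v\in V$.*

(b) *If $v$ is an end of $j$, then $\|\bar a^v-\bar x^j\|=r_v$. Otherwise, $\|\bar a^v-\bar x^j\|>r_v+1/3$.*

(c) *The point $\bar x^j$ is a Weber point of $K_j$. It is a sharp Weber point of $K_j\cup T$ for every nonempty set $T$ of ends of $j$.*

*Proof.* By the first two rules in Step 2, the ends of $j$ are the only vertices of $G$ among the corners of the square centered at $\bar x^j$, with one exception. If $j$ is the first edge of the stem of a T, one more corner is a shifted vertex of the bar. Thus different edges have different squares. A shift is perpendicular to the segment carrying the vertex and is directed away from any adjacent stem. This gives (a).

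The equality in (b) is immediate. In the exceptional case, the distance is $\sqrt{13}/4>\sqrt5/4+1/3$. If $v$ is not a corner of the square, the distance is at least $\sqrt{10}/2-1/4>\sqrt2/2+1/3$.

For (c), let $e=d_j/\|d_j\|$, and let $u,u'$ be the unit vectors from $\bar x^j$ to the points $\bar a^v$ at the ends of $j$. For the labels $\mathsf P$ and $\mathsf Q$, one has $\mu=1$, and the resultant of $K_j$ is $e$.

If no end is shifted, then $u,u'=(\pm1,-1)/\sqrt2$ and $\|e+u+u'\|=\sqrt2-1$. If one end is shifted, then $u=(2,-1)/\sqrt5$ and $u'=(-1,-1)/\sqrt2$. Their scalar products with $e$ are $-8/\sqrt{185}$ and $-5/\sqrt{74}$, and $\|e+u+u'\|<1/5$. In both cases,

$$\langle e,u\rangle<-\tfrac12,\qquad\langle e,u'\rangle<-\tfrac12,\tag{3.1}$$

so $\|e+u\|<1$ and $\|e+u'\|<1$.

For the label $\mathsf D$, one has $\mu=2$, the resultant of $K_j$ is $2e$, and $u,u'=(\pm2,-1)/\sqrt5$. Here $\|2e+u\|^2=\|2e+u'\|^2=5-4/\sqrt5<4$ and $\|2e+u+u'\|=2-2/\sqrt5<2$. □

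By Lemma 3.1, whenever $a$ is near $\bar a$ and $\|x-\bar x\|_\infty\le6\delta$, the points of $K_j$ are private for $j$, and $a^v$ can be attracted only by the facilities of the edges at $v$. We use this without further mention.

**Theorem 3.2.** *For every grid sentence, $\bar x\in\mathbf S(\bar a)$, and conditions* (i) *and* (iii) *are satisfied.*

*Proof.* Conditions (i) and (iii) follow from Lemma 3.1, since the points at the ends of $j$ are off the line spanned by $K_j$. For global optimality, we use the classical Lagrangian bound for median problems (cf. [3]). Put $\lambda=3/4$ and

$$\alpha_v=r_v\quad(v\in V),\qquad\alpha_i=\|\bar a^i-\bar x^j\|+\lambda/|K_j|\quad(i\in K_j),$$

$$\Phi(y)=\sum_{i\in I}(\alpha_i-\|y-\bar a^i\|)_+.$$

For every $x$ and $i$, we have $\min_j\|\bar a^i-x^j\|\ge\alpha_i-\sum_j(\alpha_i-\|\bar a^i-x^j\|)_+$. Summing over $i$ gives

$$f(x,\bar a)\ge f(\bar x,\bar a)+k\lambda-\sum_{j\in J}\Phi(x^j).$$

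So it suffices to prove that $\Phi\le\lambda$. Let $\Psi$ be the part of the sum $\Phi$ indexed by $V$.

**Claim 1.** *One has $\Psi\le\lambda$, and $\Psi$ is Lipschitz with the constant $\sqrt3$.*

Suppose that the terms of two vertices $v$ and $w$ are positive at $y$. Then

$$\|y-\bar a^v\|^2+\|y-\bar a^w\|^2<1\le\|\bar a^v-\bar a^w\|^2,$$

so $\bar a^v-y$ and $\bar a^w-y$ form an obtuse angle. Hence at most three terms are positive. Any two positive terms have sum at most $\sqrt2-1$, which gives $\Psi\le\max\{\sqrt2/2,\ 3(\sqrt2-1)/2\}<\lambda$. Almost everywhere, $\nabla\Psi$ is a sum of at most three unit vectors with pairwise negative scalar products. Its norm is thus at most $\sqrt3$, and the claim follows.

Given $y$, let $\bar x^j$ be a nearest facility and $t=\|y-\bar x^j\|$. Since $\Psi(\bar x^j)=0$, we have $\Psi(y)\le\sqrt3\,t$. The other facilities are at distance at least $1/2>\lambda/2+1/64$ from $y$, so their cores contribute nothing to $\Phi(y)$.

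If $t\ge1/8$, the contribution of $K_j$ is at most

$$\big(\lambda-|K_j|(t-\tfrac1{64})\big)_+\le(\lambda-\tfrac74t)_+\le\lambda-\Psi(y).$$

If $t<1/8$, each term of $K_j$ is at least $3/16-t>0$. By Lemma 3.1(b), the set $C$ of indices of positive terms consists of $K_j$ and some ends of $j$. Then Lemma 3.1(c) gives

$$\Phi(y)=\lambda+g_C(\bar x^j,\bar a)-g_C(y,\bar a)\le\lambda.$$

Thus $\Phi\le\lambda$ in both cases. □

## 4. Hardness of the inner semicontinuity of the map $\mathbf S_1(\cdot)$

We now show that the stability of $\bar x$ expresses the truth of $\Theta$.

**Theorem 4.1.** *There is an absolute constant $L$ such that the following holds for every grid sentence $\Theta$ and the associated pair $(\bar a,\bar x)$.*

(a) *If $\Theta$ is true, then $\operatorname{dist}(\bar x,\mathbf S_1(a))\le L\|a-\bar a\|_\infty$ for all $a$ near $\bar a$.*

(b) *If $\Theta$ is false, then $\operatorname{dist}(\bar x,\mathbf S_1(a))\ge6\delta$ for some $a$ arbitrarily close to $\bar a$.*

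*Proof.* Given values of the universal variables $\eta$, we *award* each universal vertex to its $\mathsf D$-edge if the variable is true, and to its $\mathsf Q$-edge otherwise. A set $M$ of $\mathsf P$-edges is *$\eta$-good* if:

- (M1) no vertex has all its edges in $M$;
- (M2) each $\mathsf Q$- or $\mathsf D$-edge $j$ has an end $v$ such that either $v$ is awarded to $j$, or all the other edges at $v$ belong to $M$.

The set $M$ will describe the facilities that slide.

**Claim 2.** *An $\eta$-good set exists if and only if $\varphi(\eta,\cdot)$ is satisfiable. It can then be chosen to contain the head following a $\mathsf D$-edge exactly when the corresponding universal variable is false.*

Let $M$ be $\eta$-good. If the edge preceding a block $\mathsf{PQP}$ is in $M$, then the first edge of the block is not in $M$ by (M1), and its last edge is in $M$ by (M2). Hence, if the head of a path is in $M$, so is its tail.

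Declare an existential variable true exactly when the head of its negative path is in $M$. If it is false, (M2) puts the heads of its positive paths in $M$. For a universal variable, (M2) puts the head of the path of its false literal in $M$. So the tail of every false literal is in $M$. By (M1), every clause has a true literal.

Conversely, take a satisfying assignment. On the path of a false literal, put in $M$ the head and the last edge of each block. On the path of a true literal, put in $M$ the first edge of each block. No two consecutive edges of a path are chosen, each variable has a $\mathsf Q$-edge, and each clause has a tail outside $M$. Thus (M1) holds.

Condition (M2) is clear inside the blocks. An initial $\mathsf Q$- or $\mathsf D$-edge satisfies it at the variable if its literal is true, and at its other end if the literal is false. This proves the claim.

*Proof of* (b). Fix $\eta$ such that $\varphi(\eta,\cdot)$ is unsatisfiable. At each end $v$ of a $\mathsf D$-edge, define the *preferred* edge to be the edge to which $v$ is awarded if $v$ is universal, and the $\mathsf P$-edge otherwise. Put $b^j=\bar x^j+\delta d_j$. For small $\varepsilon>0$, obtain $a$ from $\bar a$ as follows.

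- In each $\mathsf Q$-core, rotate the two outer points about $b^j$ by the angle $\varepsilon$.
- In each $\mathsf D$-core, move one of the points at $\bar x^j$ by $\varepsilon^2$, perpendicularly to $d_j$.
- For each end $v$ of a $\mathsf D$-edge, move $\bar a^v$ by $\varepsilon$ in the direction in which the preferred edge leaves $v$.

Each $\mathsf Q$- or $\mathsf D$-core now splits into two pairs whose segments meet only at $b^j$. Hence $W_{K_j}(a)=\{b^j\}$ for these cores.

Suppose that $x\in\mathbf S_1(a)$ and $\|x-\bar x\|_\infty<6\delta$. By Lemmas 2.2, 2.3 and 3.1(c), a facility $j$ that attracts some $a^v$, $v\in V$, satisfies

$$x^j=\bar x^j\quad\text{for }\mathsf P,\mathsf Q,\qquad\|x^j-\bar x^j\|=O(\varepsilon^2)\quad\text{for }\mathsf D.\tag{4.1}$$

Let $M$ be the set of $\mathsf P$-edges with $x^j\ne\bar x^j$. Their facilities attract no $a^v$, so (M1) holds.

Let $j$ be a $\mathsf Q$- or $\mathsf D$-edge. Since $\|b^j-\bar x^j\|\ge6\delta$, we have $x^j\ne b^j$, and $K_j$ is not an active cluster. Therefore $a^v$ is private for $j$ for some end $v$ of $j$. In particular, (4.1) holds for every edge outside $M$.

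Assume that another edge $j'$ at this vertex $v$ is outside $M$. If $v$ were not an end of a $\mathsf D$-edge, then $a^v$ would be equidistant from $x^j$ and $x^{j'}$, which is impossible. So $v$ is such an end, and $a^v$ is closer, by at least $\varepsilon$, to the unperturbed facility of the preferred edge than to that of the other edge. By (4.1), $j$ must be the preferred edge. As $j$ is not a $\mathsf P$-edge, $v$ is awarded to $j$.

Thus $M$ is $\eta$-good, contrary to Claim 2. This proves (b).

*Proof of* (a). Let $\varepsilon=\|a-\bar a\|_\infty>0$ be small. For a $\mathsf P$- or $\mathsf Q$-edge $j$, denote by $c^j$ the new position of its core point with $\tau=0$. By Lemma 2.3,

$$W_{K_j\cup T}(a)=\{c^j\}\quad\text{for every nonempty set $T$ of ends of $j$}.\tag{4.2}$$

Now consider a $\mathsf D$-edge $j$, with universal end $v$ and other end $w$. For $\emptyset\ne T\subset\{v,w\}$, the noncollinear cluster $K_j\cup T$ has a unique Weber point $y_T$, and $\|y_T-\bar x^j\|\le L_0\varepsilon$. The constant $L_0\ge1$ is absolute, because the configurations at all the $\mathsf D$-edges are congruent. Write $y_v,y_w$ for $y_{\{v\}},y_{\{w\}}$. Let $c_1,c_2$ be the new positions of the two core points with $\tau=0$.

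**Claim 3.** *If $c_1\ne c_2$, then $\|y_v-a^v\|<\|y_w-a^v\|$ and $\|y_w-a^w\|<\|y_v-a^w\|$.*

By symmetry, it suffices to prove the first inequality. Use the coordinates of Step 4, with $\bar a^v=(\frac12,-\frac14)$. Let $z$ be the sum of the unit vectors from $y_v$ to the three points of $K_j\cup\{v\}$ other than $c_1,c_2$. As $a\to\bar a$,

$$z\to\bar z:=\big(2/\sqrt5,\ 2-1/\sqrt5\big).$$

Optimality of $y_v$ means that $z=n_1+n_2$, where $\|n_r\|\le1$, and $n_r=(y_v-c_r)/\|y_v-c_r\|$ if $y_v\ne c_r$.

The unit vectors $n$ with $\|z-n\|\le1$ form an arc with midpoint $z/\|z\|$ in the open first quadrant. This arc contains neither $(1,0)$ nor $(0,1)$, because $2-1/\sqrt5>1$ and $\|\bar z-(0,1)\|^2=2-2/\sqrt5>1$. So the whole arc is in that quadrant. Together with the mirror argument for $y_w$, this shows that, for $r=1,2$,

$$\begin{aligned}&y_v-c_r\ \text{ is zero or lies in the open first quadrant},\\&y_w-c_r\ \text{ is zero or lies in the open second quadrant}.\end{aligned}\tag{4.3}$$

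Since $a^v-c_r$ lies in the open fourth quadrant, we obtain

$$\|y_w-a^v\|\ge\|c_r-a^v\|,\quad\text{with equality only if }y_w=c_r.\tag{4.4}$$

Suppose that $y_v\in\{c_1,c_2\}$, say $y_v=c_1$. By (4.3), $c_1-c_2$ lies in the open first quadrant, and hence $y_w\ne c_1$. The desired inequality follows from (4.4).

Otherwise, $n_1$ and $n_2$ are positive multiples of $y_v-c_1$ and $y_v-c_2$. Since $\langle\bar z,(2,-1)\rangle=\sqrt5-2>0$, we have $\langle n_1+n_2,a^v-y_v\rangle>0$. So $\langle y_v-c_r,a^v-y_v\rangle>0$ for some $r$, which gives $\|c_r-a^v\|>\|y_v-a^v\|$. Again (4.4) applies, and the claim is proved.

Let $\rho_v=\|a^v-c^{j'}\|$, where $j'$ is the other edge at $v$, and define $\rho_w$ likewise. We read the values $\eta$ from the perturbation: the variable at $v$ is declared *false* if

$$c_1\ne c_2\quad\text{and}\quad\|y_w-a^v\|>\rho_v,\tag{4.5}$$

and *true* otherwise.

**Claim 4.** *If the variable at $v$ is true, then*

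$$h(y)=g_{K_j}(y,a)+\min\{\|y-a^v\|,\rho_v\}+\min\{\|y-a^w\|,\rho_w\}$$

*has a local minimizer within $L_0\varepsilon$ of $\bar x^j$.*

Write $h=\min_{T\subset\{v,w\}}h_T$, where $h_T=g_{K_j\cup T}(\cdot,a)+\sum_{p\in\{v,w\}\setminus T}\rho_p$. If $c_1=c_2$, this point minimizes all four functions $h_T$, by (2.2) and the strict inequalities in Lemma 3.1(c).

Let $c_1\ne c_2$. As (4.5) fails, Claim 3 gives $\|y_v-a^v\|<\rho_v$. If $\|y_w-a^w\|\ge\rho_w$, it also gives $\|y_v-a^w\|>\rho_w$. Then $h=h_{\{v\}}$ near $y_v$, and $y_v$ is the required point.

If instead $\|y_w-a^w\|<\rho_w$, let $y$ minimize $\tilde h=\min_{T\ne\emptyset}h_T$. Then $y=y_T$ for every nonempty $T$ with $h_T(y)=\tilde h(y)$. If both $\|y-a^v\|\ge\rho_v$ and $\|y-a^w\|\ge\rho_w$ held, one could take $T$ to be a singleton, contrary to the strict inequalities for $y_v$ and $y_w$. Hence $\tilde h(y)<h_\emptyset(y)$, and $h=\tilde h$ near $y$. The claim follows.

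Since $\Theta$ is true, there is an $\eta$-good set $M$ with the additional property in Claim 2. Put $t=(2L_0+7)\varepsilon$ and define $x$ as follows.

- For $j\in M$, let $x^j$ be the point at distance $t$ from $c^j$ on the segment joining the two core points.
- For the other $\mathsf P$-edges and all the $\mathsf Q$-edges, let $x^j=c^j$.
- For a $\mathsf D$-edge, let $x^j=y_w$ if its variable is false, and take the point from Claim 4 if it is true.

Then $\|x-\bar x\|_\infty\le(2L_0+8)\varepsilon$. It remains to check the condition in Lemma 2.2.

Let $j\in M$, and let $p$ be an end of $j$. By (M1), some edge $j'$ at $p$ is outside $M$. The inequalities (3.1) persist for the data $a$, so convexity of the norm gives

$$\|x^j-a^p\|\ge\|c^j-a^p\|+\frac t2\ge r_p-2\varepsilon+\frac t2>r_p+(L_0+1)\varepsilon\ge\|x^{j'}-a^p\|.$$

Thus the only active cluster of $j$ is $K_j$, and $x^j\in W_{K_j}(a)$.

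For a $\mathsf P$-edge outside $M$, the point $c^j$ is a Weber point of $K_j$, and (4.2) covers the other possible active clusters. A $\mathsf Q$-edge has a private point at one of its ends, by (M2) and (4.5). So (4.2) covers all its active clusters.

For a $\mathsf D$-edge with a false variable, the following head is in $M$, and (4.5) holds. Its only active cluster is therefore $K_j\cup\{w\}$, whose Weber point is $y_w$.

For a $\mathsf D$-edge with a true variable, each of the two neighboring facilities $j'$ stands at $c^{j'}$. So every active cluster $K_j\cup T$ satisfies $h_T(x^j)=h(x^j)$. Since $h_T\ge h$ and $h_T$ is convex, $x^j$ minimizes $h_T$.

Hence $x\in\mathbf S_1(a)$, and (a) holds with $L=2L_0+8$. □

The lower bounds now follow.

**Theorem 4.2.** *Consider the problem of deciding whether the map $\mathbf S_1$ of* (2.1) *is inner semicontinuous at a given pair $(\bar a,\bar x)$. Restrict the inputs to pairs with integer coordinates that satisfy $\bar x\in\mathbf S(\bar a)$,* (i) *and* (iii).

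(a) *For pairwise distinct demand points, the problem is NP-hard. Under ETH, it cannot be solved in time $2^{o(\sqrt k)}$ times a polynomial in the input length.*

(b) *If each position may be occupied by up to two demand points, the problem is $\Pi_2^p$-hard.*

*Proof.* The construction of Section 3 takes polynomial time and gives $k,m=O(N^2)$. After multiplication by 2000, the coordinates are integers of absolute value $O(N)$. Demand points coincide only in the $\mathsf D$-cores, which are absent when there are no universal variables. Apply Lemma 2.5 and Theorems 3.2 and 4.1. □

**Remark 4.3.** By Theorem 4.1, the same lower bounds hold for every stability property that follows from the Lipschitz estimate in Theorem 4.1(a) and implies inner semicontinuity. They also concern conditions asserting the existence of auxiliary objects, such as multipliers, that have polynomial size and can be verified in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, no such condition characterizes the failure of inner semicontinuity in case (a). In case (b), none characterizes either the property or its failure.

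## 5. Upper bounds for pairwise distinct demand points

The purpose of this section is to show that Theorem 4.2(a) is optimal. Fix data $\bar a$. A cluster is *critical* if it consists of an even number, at least four, of collinear points. A local solution $x\in\mathbf S_1(\bar a)$ is *regular* if none of its active clusters is critical.

**Theorem 5.1.** *Suppose that the demand points $\bar a^i$ of* (2.1) *are pairwise distinct and have rational coordinates, and that $\bar x\in\mathbf S_1(\bar a)$ satisfies* (i). *Then $\mathbf S_1$ is inner semicontinuous at $(\bar a,\bar x)$ if and only if $\bar x$ lies in the closure of the set of regular local solutions.*

*Proof.* *Sufficiency.* Let $x$ be regular. Each active cluster $C$ of a facility $j$ is empty, is a pair, or has a unique Weber point. In all three cases, $\operatorname{dist}(x^j,W_C(a))\to0$ as $a\to\bar a$.

Among the maps $\sigma$ active at $(x,\bar a)$, choose one for which $\min f_\sigma(\cdot,a)$ is least. Let $x(a)$ be a minimizer of this function nearest to $x$. Then $x(a)\to x$, and $x(a)$ minimizes the minimum of the active functions $f_\sigma(\cdot,a)$. Since that minimum equals $f$ near $(x,\bar a)$, we have $x(a)\in\mathbf S_1(a)$ for $a$ near $\bar a$. Thus

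$$\limsup_{a\to\bar a}\operatorname{dist}(\bar x,\mathbf S_1(a))\le\|\bar x-x\|_\infty,$$

and the right-hand side can be made arbitrarily small.

*Necessity.* Assume inner semicontinuity. Call a facility *critical* if it has a critical active cluster at $(\bar x,\bar a)$.

A critical facility $j$ must be located at a demand point. Otherwise, by Lemma 2.2, it has a single active cluster $C$, which stays the same nearby. Choose $b\ne\bar x^j$ in the relative interior of the segment $W_C(\bar a)$. An arbitrarily small rotation of the two extreme points of $C$ about $b$ makes $b$ the only Weber point. This contradicts inner semicontinuity.

**Claim 5.** *For a critical facility $j$, two of its private points can be moved by $O(\varepsilon)$ so that the following holds for all small $\varepsilon>0$. Each noncritical cluster active for $j$ at $(\bar x,\bar a)$ has $\bar x^j$ as its only Weber point. The critical ones have no Weber point in a neighborhood of $\bar x^j$ independent of $\varepsilon$.*

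The demand point at $\bar x^j$ is private by (i). Hence all the active clusters of $j$ have $\mu=1$ and resultants of norm at most 1. Take a critical one, $C$. Choose coordinates in which $\bar x^j=0$, the cluster $C$ lies on the first axis, and its resultant is $e=(1,0)$. Then $C$ has at least two points on the positive half-axis and at least one on the negative half-axis.

The points of $C$ on the negative half-axis are private, since removing one would give the resultant $2e$. By (i) and the triangle inequality, a demand point strictly between $0$ and an attracted point is private. So there are private points $p=(-\alpha,0)$ and $p'=(\beta,0)$ with $\alpha,\beta>0$. They belong to every active cluster of $j$. Consequently, every critical active cluster of $j$ lies on the first axis and has resultant $\pm e$.

Adding a shared point $i$ to $C$, or removing it if it belongs to $C$, changes the resultant by a unit vector $u_i=-(\cos\theta_i,\sin\theta_i)$. From $\|e+u_i\|\le1$, we may take $|\theta_i|\le\pi/3$. Equality is impossible, because an acute angle between lines through rational points has a rational tangent. So $\|e+u_i\|<1$. For two shared points,

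$$\|e+u_1+u_2\|^2-1=8\sin\frac{\theta_1}2\,\sin\frac{\theta_2}2\,\cos\frac{\theta_1-\theta_2}2,\tag{5.1}$$

whence $\theta_1\theta_2\le0$. Among three shared points, one would have $\theta_1=0$. The other two would then satisfy $\|u_2+u_3\|\le1$, contrary to $|\theta_2-\theta_3|<2\pi/3$. Thus there are at most two shared points.

By (5.1), an active cluster other than $C$ has a resultant of norm 1 only if there are two shared points, say with $\theta_1=0$, and this resultant is $u_2$. If $\theta_2=0$, that cluster is critical. If $\theta_2\ne0$, orient the second axis so that $u_2$ has a negative second coordinate.

Move $p$ to $(-\alpha,\varepsilon\alpha)$ and $p'$ to $(\beta,\varepsilon\beta)$. This adds $(0,2\varepsilon/\sqrt{1+\varepsilon^2})$ to all the resultants at $0$. Hence $0$ is a sharp Weber point of every noncritical active cluster for small $\varepsilon>0$.

Suppose that a critical active cluster has Weber points $y_\varepsilon\to0$ along a sequence $\varepsilon\to0^+$. Let $z_\varepsilon$ be the sum of the unit vectors from $y_\varepsilon$ to its points other than $0$. By (2.2),

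$$\|z_\varepsilon\|\le1,\qquad y_\varepsilon=\|y_\varepsilon\|z_\varepsilon.\tag{5.2}$$

As $y_\varepsilon$ is in the convex hull of the cluster, its second coordinate is $O(\varepsilon)$. The same is then true for $z_\varepsilon$. By (5.2), the second coordinate of $y_\varepsilon$ is in fact $o(\varepsilon)$.

The unit vectors from $y_\varepsilon$ to the two moved points are therefore

$$\big(\mp(1-\varepsilon^2/2)+o(\varepsilon^2),\ \varepsilon+o(\varepsilon)\big),$$

and the other terms of $z_\varepsilon$ have the form $(\pm1+o(\varepsilon^2),o(\varepsilon))$. It follows that $\|z_\varepsilon\|^2=1+4\varepsilon^2+o(\varepsilon^2)$. This contradicts (5.2) and proves the claim.

Perform these moves for all the critical facilities at once, obtaining data $a_\varepsilon$. By inner semicontinuity, there are $x_\varepsilon\in\mathbf S_1(a_\varepsilon)$ with $x_\varepsilon\to\bar x$. Only private points have been moved. Hence the active clusters at $(x_\varepsilon,a_\varepsilon)$ and at $(x_\varepsilon,\bar a)$ coincide, and they are active at $(\bar x,\bar a)$.

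By Claim 5, none of them is critical, and $x_\varepsilon^j=\bar x^j$ for every critical facility $j$. The points attracted by the other facilities have not been moved. By Lemma 2.2, $x_\varepsilon$ is a regular local solution for the data $\bar a$. □

In the next theorem, local optimality of $\bar x$ is a promise about the input and is not verified.

**Theorem 5.2.** *For rational pairs $(\bar a,\bar x)$ satisfying $\bar x\in\mathbf S_1(\bar a)$,* (D) *and* (i), *deciding whether the map $\mathbf S_1$ of* (2.1) *is inner semicontinuous at $(\bar a,\bar x)$ is NP-complete. It can be done in time $2^{O(\sqrt k)}$ times a polynomial in the input length.*

*Proof.* Hardness is Theorem 4.2(a). For the upper bounds, note first that a facility has at most three shared points. Indeed, let $u_1,\dots,u_d$ be their directions. Comparing two resultants gives $\sum_r|\langle u_r,\nu\rangle|\le2$ for each unit vector $\nu$. Averaging over $\nu$ yields $2d/\pi\le2$.

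A *plan* tells each facility to stay or, if it has shared points, possibly to *select* a demand point $b$ such that $\{\bar x^j,b\}$ is a two-point active cluster. The plan is *admissible* if no point is selected twice, and each unselected shared point is attracted by some staying facility.

To carry out an admissible plan, move each selecting facility a small positive distance towards its point $b$. If $p\ne b$ is a shared point of this facility, then $\{\bar x^j,b,p\}$ is active. By (2.2), the directions to $b$ and $p$ form an angle of at least $2\pi/3$, so the facility moves away from $p$.

Therefore each moved facility attracts exactly its pair, both points being private. Each unselected shared point is attracted exactly by the staying facilities that attracted it before. The new active clusters are active at $\bar x$ and do not depend on the small step lengths. By Lemma 2.2, the new point is a local solution. Call the plan *successful* if this solution is regular.

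Conversely, let $x$ be a regular local solution close to $\bar x$. A facility without shared points at $\bar x$ can be returned to $\bar x^j$ without changing any active cluster. Consider any other facility with $x^j\ne\bar x^j$. Then $\bar x^j$ is a demand point and $x^j$ is not, so $j$ has a single active cluster at $x$. This cluster contains the demand point $\bar x^j$, is not critical, and has the two Weber points $x^j$ and $\bar x^j$. Hence it is a pair, and both its points are private at $x$. Thus $x$, after the above returns, comes from a successful plan.

By Theorem 5.1, inner semicontinuity is equivalent to the existence of a successful plan. A plan can be checked in polynomial time, since each facility has at most eight active clusters, and only comparisons of squared distances and collinearity tests are needed. This proves membership in NP.

For the algorithm, join each facility to its shared points by segments. Apart from the shared endpoint, such a segment lies in the interior of the Voronoi cell of its facility. So we obtain a planar graph with $O(k)$ vertices. By the separator theorem [11], a tree decomposition of width $O(\sqrt k)$ can be computed in polynomial time.

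Label each facility by its action, of which there are at most four. Label each shared point as selected once, unselected with one staying neighbor, or unselected with at least two staying neighbors. Whether a facility acquires a critical active cluster is determined by its label and the labels of its at most three neighbors. Whether the label of a shared point is correct is determined by the numbers of neighbors that select it and that stay, both truncated at 2.

Dynamic programming over the decomposition stores, for each vertex of a bag, its label and these data for the neighbors already processed. There are boundedly many states per vertex, which gives the stated running time. □

The following example exhibits the mechanism with two facilities. It also answers question (Q2) of [6] directly.

**Example 5.3.** Let $\bar x^1=(-10,0)$ and $\bar x^2=(10,0)$. Take the seven demand points

$$(-10,-1),\ (-10,0),\ (-10,1),\ (-10,2),\quad p=(0,-10),\quad(10,0),\ (10,1).$$

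By (2.2) and Lemma 2.2, $\bar x$ is a local solution. Moving the second facility to $(10,t)$, with $t>0$ small, makes $p$ private for the first one and gives a regular local solution. So $\mathbf S_1$ is inner semicontinuous at $(\bar a,\bar x)$.

Now add the eighth demand point $(10,-1)$. Again $\bar x$ is a local solution, and (D), (i) and (iii) hold. Both active clusters of the second facility have $\bar x^2$ as their only Weber point. Hence every nearby local solution $x$ has $x^2=\bar x^2$. If $x$ were regular, $p$ would be private for the first facility. This forces $x^1=\bar x^1$, in which case $p$ is shared. By Theorem 5.1, $\mathbf S_1$ is not inner semicontinuous at $(\bar a,\bar x)$.

## 6. Conclusions

For the planar problem with unit weights, we have measured the cost of removing assumptions from the inner semicontinuity theorem of [6]. Allowing facilities at demand points turns a property that always holds into an NP-complete one, with the optimal exponent of order $\sqrt k$ under ETH. Allowing also pairs of coinciding demand points makes it $\Pi_2^p$-hard.

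Two questions are left open.

(Q1) *Does the problem in Theorem 4.2(b) belong to $\Pi_2^p$? Does it become harder when arbitrary multiplicities are allowed?*

(Q2) *Does membership in NP in Theorem 5.2 extend to arbitrary positive rational weights, or to dimension three?*
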